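# Near-Optimal Algorithms for Fair Multi-Player Bandits with Time Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair multi-player bandit, $N$ players with different mean rewards in $[0,1]$ share $K$ arms for $T$ rounds. Wang, Zhang and Li (2025) showed that when each matching is judged by its worst-off player, the cost of learning is governed by $N^2+K$. This paper shows that time sharing removes the $N^2$ term from the worst-case regret.

We give a centralized algorithm that plays lotteries over assignments. With high probability, its lottery in *every* round $t$ would be as good as the best lottery if each player received an extra $\tilde O(\sqrt{K/t})$. This holds for every normalized, continuous, concave, nondecreasing welfare function and under arbitrary constraints on the assignment. For matchings, the resulting regret $\tilde O(\sqrt{KT})$ is optimal up to logarithms for each such function when $T\ge K$. Players with collision sensing and shared randomness attain it without a controller, at an additive cost $\tilde O(NK)$.

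We also measure max-min fairness on the matchings actually played, over windows of $s\le N$ rounds and against the best matching. The centralized minimax regret is then $\tilde\Theta((\sqrt K+N/s)\sqrt T)$ for $T\ge N^4$. Finally, lottery policies with $B$ batches have worst-case max-min regret $\Omega(N\sqrt T/B^{5/2})$ when $N\ge 8(B+1)$ and $T\ge N^6$.

## 1. Introduction

The multi-player multi-armed bandit (MP-MAB) models users who learn to share channels of unknown quality. Users value channels differently, so maximizing the total reward can leave some of them with very little. Max-min fairness instead judges an assignment by its worst-off player (Bistritz et al., 2020; Leshem, 2025).

Wang et al. (2025) proved that the max-min regret has order $(N^2+K)\log T/\Delta$ for small gaps $\Delta$. The gap-free counterpart of this rate is $(N+\sqrt K)\sqrt T$, up to logarithms. A player learning alone pays only $\sqrt{KT}$. The difference arises on instances where order $N^2$ player-arm pairs can be explored cheaply only one at a time.

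Their result leaves three questions. 1) Is the $N^2$ term a price of fairness itself? Networks usually obtain fairness by alternating between assignments, which can also be much fairer than any fixed matching. 2) If alternation helps, over how many rounds must it act? A guarantee about totals at time $T$ allows a user to be starved for long stretches. 3) What happens for other fairness criteria, or when interference is more complicated than collisions?

Allowing lotteries does not by itself answer these questions. Optimism controls each player's cumulative loss, but a different player may be the worst off in each round. The usual analysis therefore gives only $\tilde O(\sqrt{NKT})$. Phased elimination does not help either: we prove that every policy with few batches keeps a factor close to $N$.

We propose the Fair Blending algorithm, which rests on two ideas. First, optimistic lotteries are treated as proposals and are mixed slowly into the lottery in use. A pair then gains probability only as fast as evidence about it accumulates. Second, the proposals are chosen by an online covering rule, which keeps all of them below one envelope of polylogarithmic mass for each player. The first idea removes the polynomial dependence on $N$, and the second gives the optimal dependence on $K$.

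**Our Contribution.** All results concern worst-case regret with means in $[0,1]$.

1. In Section 3, we prove a loss of $\tilde O(\sqrt{K/t})$ in every round, for arbitrary feasible assignments and every welfare function defined in Section 2 (Theorem 3.1). For matchings, we give a decentralized version using collision sensing and shared randomness (Corollary 3.2).
2. Also in Section 3, we prove max-min regret $\tilde O((\sqrt K+N/s)\sqrt T)$ over windows of $s\le N$ rounds, against the best matching (Theorem 3.3). Windows of $\lceil\sqrt N\rceil$ rounds thus already give the single-player rate.
3. In Section 4, we show that both rates are optimal for matchings up to logarithms, for $T\ge K$ and $T\ge N^4$ respectively. We also show that the first rate can require polynomially many batches.

**Related Work.** Besides Wang et al. (2025), the closest work is Pardeshi et al. (2026). They study the per-round welfare of lotteries that give $k$ identical resources to $N$ individuals, and prove regret $\tilde O(N+\sqrt{NkT})$ for 1-Lipschitz welfare. Their model is our case $K=2$ with a cardinality constraint. For normalized 1-Lipschitz welfare and means in $[0,1]$, Theorem 3.1 improves their bound to $\tilde O(\sqrt T)$. Their $\Omega(\sqrt{NkT})$ lower bound comes from an unnormalized sum of rewards, so there is no conflict.

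Agrawal & Devanur (2014), Lim et al. (2024) and Harada et al. (2025) apply the welfare function to cumulative rewards, so a bad round can be repaid later. Hossain et al. (2021) and Zhang et al. (2024) study Nash welfare when one arm is pulled on behalf of all agents. Liu et al. (2024) study guarantees that hold in every round for a single learner.

Several tools come from elsewhere. Slow mixing is in the spirit of conservative policy iteration (Kakade & Langford, 2002). Our envelope rule adapts online mixed packing and covering (Azar et al., 2013; Buchbinder et al., 2014a), using entropic regularization (Buchbinder et al., 2014b). Our rounding is that of Budish et al. (2013). The $N^2+K$ exploration design and the one-pair-at-a-time obstruction are due to Wang et al. (2025).

## 2. Preliminaries

There are $N$ players and $K\ge2$ arms. Each pair $e=(i,k)$ has a 1-sub-Gaussian reward distribution with unknown mean $\mu_e\in[0,1]$. Rewards are independent across pairs and rounds. In each round, the learner selects an assignment from a known nonempty set $\mathcal M\subseteq[K]^N$ and observes its $N$ rewards.

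In the *matching model*, $N\le K$ and $\mathcal M$ consists of the assignments with distinct arms. If a policy lets players collide in this model, the colliding players receive zero. The learner is centralized unless stated otherwise.

We identify assignments with their indicator matrices and lotteries with points of $\mathcal P=\operatorname{conv}(\mathcal M)$. For a matrix $a$, let $u^a(p)$ be the vector with entries $\sum_k a_{ik}p_{ik}$. Then $u(p)=u^\mu(p)$ lists the players' expected rewards under $p$.

A *welfare function* is a continuous, concave, nondecreasing $W:\mathbb R_+^N\to\mathbb R$ with $W(c\mathbf 1)=c$ for all $c\ge0$. Examples are the minimum, the average, Nash welfare, the other concave power means, and normalized Gini welfare with decreasing weights. Every welfare function satisfies

$$W(v+z\mathbf 1)\ge W(v)+z\qquad(z\ge0).\tag{1}$$

Indeed, monotonicity and concavity give $W(v+z\mathbf 1)\ge(1-\lambda)W(v)+\lambda W(z\mathbf 1/\lambda)$ for $0<\lambda<1$, and we let $\lambda\to0$.

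Let $p^*$ maximize $W(u(p))$ over $\mathcal P$, with value $W^*$. Let $u_t$ be the vector of expected rewards in round $t$, conditional on the whole past, including earlier random choices. The loss in round $t$ and the *lottery regret* are

$$\rho_t=\min\{z\ge0:W(u_t+z\mathbf 1)\ge W^*\},\qquad R(T)=\mathbb E\sum_{t=1}^T\rho_t .$$

Thus $\rho_t\in[0,1]$ is the subsidy per player that would make round $t$ optimal. For the minimum, the average and Gini welfare, $\rho_t=W^*-W(u_t)$. If $W$ is $\kappa$-Lipschitz in the sup norm, then $W^*-W(u_t)\le\kappa\rho_t$. For Nash welfare, which is not Lipschitz, our guarantee concerns the subsidy.

In the matching model we also evaluate the matchings actually played. Let $\gamma^*=\max_{m\in\mathcal M}\min_i\mu_{i,m_i}$. Let $\mu_i(t)$ be the mean of the pair played by $i$ in round $t$, or zero under a collision. For $s$ dividing $T$, split time into consecutive windows $I_1,\dots,I_{T/s}$ of length $s$. The *window regret* is

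$$R_s(T)=\mathbb E\sum_{f=1}^{T/s}\Big(s\gamma^*-\min_i\sum_{t\in I_f}\mu_i(t)\Big)^+ .$$

For $s=1$ this is the regret of Wang et al. (2025).

Logarithms are natural, and $\tilde O$ hides powers of $\log(NKT)$. We write

$$\Lambda=\log(3NKT^2),\qquad H=1+8\log K\,\log(2N),\qquad G=6400\,\Lambda^3HK .$$

## 3. Fair Blending Algorithm

The algorithm keeps indices $L_e$ and $U_e$, initially $0$ and $1$. When the sample count of $e$ reaches a power of two $\nu$, it clips the empirical mean to $[0,1]$ and rounds it to the nearest multiple $\hat\mu$ of $1/T$. It then sets

$$L_e\leftarrow\max\{L_e,\ \hat\mu-2\sqrt{\Lambda/\nu}\},\qquad U_e\leftarrow\min\{U_e,\ \hat\mu+2\sqrt{\Lambda/\nu}\}.$$

The *width* of $e$ is $w_e=U_e-L_e$. Play is divided into runs. Each step of a run makes a proposal and blends it into the current lottery.

### 3.1. Proposal Step

At step $j$, the current indices determine a compact convex set $Q_j\subseteq\mathcal P$ of plausible lotteries. The run maintains an *envelope* $x_j$, starting from $x_{0,ik}=1/K$. Put

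$$\eta=\frac1{4\log K},\qquad Y_{j,i}=(1+\eta)^{\sum_kx_{j,ik}},\qquad \phi(z,x)=\int_0^z\big(\log(v/x)\big)^+dv .$$

The proposal and the new envelope are

$$p_j\in\arg\min_{p\in Q_j}\sum_iY_{j-1,i}\sum_k\phi(p_{ik},x_{j-1,ik}),\qquad x_j=\max\{x_{j-1},p_j\},\tag{2}$$

where the maximum is entrywise. This is a convex program, which we assume is solved exactly. Staying below the envelope is free. Raising it costs most for players whose envelope is already large.

### 3.2. Blending Step

Each proposal replaces a $1/n$ share of a base lottery. A step is one round ($s=1$), except in Section 3.4, where it is one window.

> **Algorithm 1** Blend$(q,n,J,Q)$, where $J\le n$
>
> 1. Set $x_{0,ik}=1/K$ for all $i,k$.
> 2. For $j=1,\dots,J$:
>    - Evaluate the rule $Q$ at the current indices to get $Q_j$. If $Q_j=\emptyset$, return *fail*.
>    - Compute $p_j$ and $x_j$ by (2).
>    - Play one step from $q_j=(1-j/n)\,q+\frac1n\sum_{l\le j}p_l$ and update the indices.
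> 3. Return $q_J$.

### 3.3. Level Search

Since $W^*$ is unknown, the algorithm tests target levels $\theta$. It keeps an upper bound $b$ on $W^*$ and a lottery $q$ that reaches $b$ with a shrinking subsidy.

> **Algorithm 2** Fair Blending
>
> Start with any $q\in\mathcal P$ and $b=1$. For phases $r=0,1,\dots$:
>
> 1. Set $\epsilon_r=(3/4)^r$ and $h=b+\epsilon_r$. Let $n$ be the least multiple of $4$ with $n\ge G/\epsilon_r^2$.
> 2. Set $\theta=b-(h-b)/3$. Run Blend$(q,n,3n/4,Q)$ with $Q=\{p\in\mathcal P:W(u^U(p))\ge\theta\}$.
> 3. If the run fails, set $b=\theta$ and repeat Line 2. Otherwise replace $q$ by its output and end the phase.

All algorithms stop after $T$ rounds.

### 3.4. Fairness over Windows

In the matching model, Lemma B.4 turns a lottery into a schedule of $s$ matchings. Each player's rounding loss is at most the deficit of one pair. To keep this loss small, the proposals must also explore every pair that may still be useful.

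Call a pair *active at level* $\theta$ if it lies in a matching whose pairs all have $U_e\ge\theta$. Let $A(\theta)$ be the set of active pairs. It shrinks with time and as $\theta$ grows. Define

$$Q(\theta)=\Big\{p\in\mathcal P:\ p_e=0\text{ for }e\notin A(\theta),\quad p_e\ge\frac1{2(N^2+K)}\text{ for }e\in A(\theta)\Big\},$$

and let $G_s=G+96^2\Lambda(N^2+K)/s^2$.

> **Algorithm 3** Windowed Fair Blending
>
> Start with any $q=q^+\in\mathcal P$ and $a=0$. Draw each window by Lemma B.4. For phases $r=0,1,\dots$:
>
> 1. Set $\epsilon_r=(3/4)^r$ and $n=\lceil G_s/(s\epsilon_r^2)\rceil$.
> 2. Run Blend$(q,n,n,Q(a))$. If it fails, play from $q^+$ until the end. Otherwise replace $q$ by its output.
> 3. Run Blend$(q,n,n,Q(a+3\epsilon_r/4))$. If it succeeds, replace $q^+$ by its output and increase $a$ by $\epsilon_r/4$.

### 3.5. Analysis and Discussion

The theorems are proved in Appendix B and the corollary in Appendix E.

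**Theorem 3.1.** *For every feasible set $\mathcal M$ and every welfare function $W$, with probability at least $1-1/T$, Algorithm 2 satisfies*

$$\rho_t\le600\,\Lambda^2\sqrt{HK/t}\qquad\text{for all }t\le T .$$

*Consequently $R(T)\le1200\,\Lambda^2\sqrt{HKT}+1$.*

**Corollary 3.2.** *In the matching model, suppose that players know their own indices and $N,K,T,W$, share random coins, and observe only their own rewards and collision indicators. Then a decentralized policy has $R(T)=O(\Lambda^2\sqrt{HKT}+\Lambda^3NK)$.*

**Theorem 3.3.** *In the matching model, for every $s\le N$ dividing $T$, Algorithm 3 satisfies*

$$R_s(T)\le26\sqrt{G_sT}+1=\tilde O\Big(\big(\sqrt K+N/s\big)\sqrt T\Big).$$

*Remark 1.* For $W=\min$ we have $W^*\ge\gamma^*$, so Theorem 3.1 competes with a benchmark at least as high as the best matching. The difference can be large. With two players who both value one arm at $1$ and the other at $0$, we have $\gamma^*=0$ and $W^*=1/2$.

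*Remark 2.* The mechanism can be seen on one pair with envelope $x$. Its probability grows by at most $x/n$ per round. By the time the proposals have given it probability $\pi$, its accumulated probability of being played is at least $n\pi^2/(2x)$. Its contribution to the error is therefore $\tilde O(\sqrt{x/n})$, whatever the other players do. Summing over one player's arms gives $\tilde O(\sqrt{KH/n})$. The trivial envelope $x=1$ would give only $\tilde O(K/\sqrt n)$.

## 4. Regret Lower Bound

This section uses the matching model with unit-variance Gaussian rewards. Policies may be centralized and may produce collisions. A policy has *$B$ batches* if it divides time into at most $B$ intervals and fixes the length and all lotteries of each interval at its start, using earlier observations.

**Theorem 4.1.** *For every policy covered by one of the following statements, some instance with means in $[0,1]$ satisfies that statement.*

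*(a) For any welfare function $W$ and $T\ge K$: $R(T)\ge\sqrt{KT}/24$.*

*(b) For $s$ dividing $T$ and $T\ge\max\{K,N^4\}$: $R_s(T)\ge\frac1{100}\max\{\sqrt K,\,N/s\}\sqrt T$.*

*(c) For $W=\min$, a policy with $B$ batches, $N\ge8(B+1)$ and $T\ge N^6$: $R(T)\ge\dfrac{N\sqrt T}{25(B+1)^{5/2}}$.*

Parts (a) and (b) match Theorems 3.1 and 3.3 up to logarithms. Part (b) needs $T\ge K$ in addition to the condition $T\ge N^4$ given in the abstract and introduction; for $T<K$, the quantity $\sqrt{KT}$ exceeds the trivial bound $T$.

For $K=N$ and $T=N^6$, part (c) shows that regret $\tilde O(\sqrt{KT})$ requires $\tilde\Omega(N^{1/5})$ batches. A single player needs only $O(\log\log T)$ (Gao et al., 2019).

We now describe the instance for (b) and (c). The proofs are in Appendix C. Fix a depth $D\ge2$ with $N\ge8D$, and put

$$d=\lfloor(N-1)/D\rfloor,\qquad\Delta=\frac{d}{4\sqrt{DT}} .$$

Then $d\ge7N/(8D)\ge7$ and $\Delta\le1/2$. One player, $v_0$, owns no arm. Every other player owns one arm, which we call by her name. One further arm is the *sink*. Let $V_0=\{v_0\}$, and let $V_1,\dots,V_D$ be disjoint sets of $d$ owners.

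- Each owner has mean $1/2$ on her own arm. Players in $V_D$ also have mean $1/2$ on the sink.
- The pairs in $V_{j-1}\times V_j$ are the *links* of layer $j$. A link is either *good*, with mean $1/2$, or *bad*, with mean $1/2-\Delta$.
- All other pairs are *forbidden* and have mean $0$.

A round is *legal* if it has no collision and no forbidden pair.

*Claim 1.* A legal round contains exactly one link from each layer.

*Proof.* Let $a_j$ count its links in layer $j$, and let $a_{D+1}\le1$ count the players on the sink. Player $v_0$ must use a link, so $a_1=1$. An owner whose arm is taken must move forward, so $a_j\le a_{j+1}$. ∎

Draw $v_j\in V_j$ independently and uniformly, and let $e_j=(v_{j-1},v_j)$. For (b), take $D=2$ and let the good links be $e_2$ and all links of layer 1. The learner must search $d^2$ links, one per legal round.

For (c), take $D=B+1$ and let the good links be exactly $e_1,\dots,e_D$. As in pointer chasing (Nisan & Wigderson, 1993), each batch reveals essentially one more link of the path.

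## 5. Conclusion

With time sharing, $N$ players can learn a fair allocation at the worst-case rate of a single player, up to logarithms, while staying nearly optimal in every round. For max-min matchings and long horizons, the remaining cost of requiring fairness in each window of $s\le N$ rounds is $N\sqrt T/s$, again up to logarithms.

The optimal logarithmic factors, the gap-dependent rates and the exact dependence on the number of batches remain open. We also do not know whether the additive $NK$ term in Corollary 3.2 is necessary.

# Appendix

## A. Notation

| Symbol | Meaning |
|---|---|
| $p_j,\ q_j,\ x_j$ | Proposal, played lottery and envelope at step $j$ of a run |
| $U_j,\ w_j$ | Upper indices and widths at the start of step $j$ |
| $J'$ | Number of steps that a run actually plays |
| $N_e$ | Number of samples of $e$ so far |
| $M_e$ | Exposure of $e$: the sum of $sq_e$ over the lotteries $q$ of all steps played so far |

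## B. Proof for Section 3

We begin with three lemmas used by both theorems. Lemmas B.1 and B.4 are proved in Appendix D.

**Lemma B.1.** *With probability at least $1-1/T$, before every step and for every pair $e$,*

$$L_e\le\mu_e\le U_e\qquad\text{and}\qquad w_e\le\min\{1,\ 12\sqrt{\Lambda/M_e}\}.$$

We work on this event throughout the section. Its complement adds at most $1$ to either regret.

Call a run *covered* if there is a matrix $x^\circ\ge0$, with all row sums at most $2$, such that each of $Q_1,\dots,Q_{J'}$ contains a point $p\le x^\circ$. This matrix may depend on the entire run.

**Lemma B.2.** *In a covered run, $\sum_kx_{J',ik}\le H$ for every player $i$.*

*Proof.* Let $g_{j,ik}=\log(x_{j,ik}/x_{j-1,ik})\ge0$. The objective in (2) is convex and differentiable, and its gradient at $p_j$ has entries $Y_{j-1,i}\,g_{j,ik}$. First-order optimality against a point of $Q_j$ below $x^\circ$ gives

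$$\sum_{i,k}Y_{j-1,i}\,g_{j,ik}\,p_{j,ik}\le\sum_{i,k}Y_{j-1,i}\,g_{j,ik}\,x^\circ_{ik}.$$

Since $z-x\le z\log(z/x)$, we also have $x_{j,ik}-x_{j-1,ik}\le g_{j,ik}\,p_{j,ik}$.

Each row sum of the envelope grows by at most $1$ per step, and $(1+\eta)^z\le1+\eta z$ on $[0,1]$. The weights $Y_{j,i}$ are nondecreasing in $j$. Hence $\Phi_j=\sum_iY_{j,i}$ satisfies

$$\Phi_j-\Phi_{j-1}\le\eta\sum_{i,k}Y_{j-1,i}(x_{j,ik}-x_{j-1,ik})\le\eta\sum_{i,k}Y_{J',i}\,x^\circ_{ik}\,g_{j,ik}.$$

Now $\sum_jg_{j,ik}=\log(Kx_{J',ik})\le\log K$. Summing over $j$ gives

$$\Phi_{J'}-\Phi_0\le2\eta\log K\cdot\Phi_{J'}=\Phi_{J'}/2 .$$

Thus $Y_{J',i}\le2\Phi_0=2N(1+\eta)$. Take logarithms and use $\log(1+\eta)\ge\eta/2$. ∎

**Lemma B.3.** *Consider a covered run with $s\le K$ and $sn\ge G/\epsilon^2$, where $0<\epsilon\le1$. Then*

$$\frac1n\sum_{j\le J'}u^{w_j}(p_j)\le\frac\epsilon4\,\mathbf 1 .$$

*Proof.* Fix a pair $e$. Write $x=x_{J',e}$ and $S_j=\sum_{l\le j}p_{l,e}$. Since $p_{l,e}\le x$, we have $S_l^2-S_{l-1}^2\le2xS_l$. Since $q_{l,e}\ge S_l/n$, the exposure before step $j$ is at least

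$$\frac sn\sum_{l<j}S_l\ge\frac{s\,S_{j-1}^2}{2nx}.$$

By Lemma B.1, $w_{j,e}\le17\sqrt{\Lambda nx/s}\,/S_{j-1}$.

The steps with $S_{j-1}<x$ contribute at most $2x$ to $\sum_jp_{j,e}w_{j,e}$. In every other step, $z=p_{j,e}/S_{j-1}$ lies in $[0,1]$, so

$$z\le\log_2(1+z)=\log_2(S_j/S_{j-1}).$$

These terms telescope to at most $\log_2T\le\Lambda$, because $S_{J'}\le Tx$. Therefore

$$\frac1n\sum_jp_{j,e}w_{j,e}\le\frac{2x}n+17\sqrt{\frac{\Lambda^3x}{sn}} .$$

Sum over the $K$ pairs of one player. By Lemma B.2 and Cauchy–Schwarz, the total is at most

$$\frac{2H}n+17\sqrt{\frac{\Lambda^3HK}{sn}}\le\frac{\epsilon}{3200}+\frac{17\epsilon}{80}\le\frac\epsilon4 .\qquad∎$$

### B.1. Proof for Theorem 3.1

Upper indices never increase, so the sets $Q_j$ of a run are nested. Any point of $Q_{J'}$ serves as $x^\circ$. Every run is therefore covered.

We show by induction that, at the start of phase $r$,

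$$W(u(q)+\epsilon_r\mathbf 1)\ge b\ge W^*\qquad\text{and}\qquad b\le1.\tag{3}$$

This holds for $r=0$. Fix a phase and write $\epsilon=\epsilon_r$. By (1), $W(u(q)+2\epsilon\mathbf 1)\ge h$.

**Failed runs.** If a run fails, then $\theta>W(u^U(p^*))\ge W^*$. So $b\ge W^*\ge0$ still holds after the update.

Each failure multiplies $h-b$ by $4/3$. This difference starts at $\epsilon$ and never exceeds $2$. There are therefore at most $r+2$ failures, and at most $r+3$ runs in the phase.

**Loss in a round.** Consider step $j$ of any run, and let $\lambda=j/n\le3/4$. Since $\mu\ge U_l-w_l$, Lemma B.3 gives

$$u(q_j)+\Big(2(1-\lambda)\epsilon+\frac\epsilon4\Big)\mathbf 1\ \ge\ (1-\lambda)\big(u(q)+2\epsilon\mathbf 1\big)+\frac1n\sum_{l\le j}u^{U_l}(p_l).$$

By monotonicity and concavity, the welfare of the left side is at least

$$(1-\lambda)h+\lambda\theta\ \ge\ \frac h4+\frac{3\theta}4\ =\ b\ \ge\ W^* .$$

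Hence $\rho_t\le9\epsilon/4$ throughout the phase. At the end of a successful run, $\lambda=3/4$ and the subsidy on the left is $3\epsilon/4$. This proves (3) for phase $r+1$.

**Elapsed time.** A run in phase $r$ lasts at most $G/\epsilon_r^2$ rounds. If phase $r\ge1$ is reached, the preceding successful run lasted at least $(16/9)^r$ rounds. So $r\le2\log T\le\Lambda$. Every round $t$ of phase $r$ thus satisfies

$$t\le\frac{16}7\cdot\frac{(r+3)G}{\epsilon_r^2}\le\frac{10\Lambda G}{\epsilon_r^2}.$$

It follows that $\rho_t\le\frac94\sqrt{10\Lambda G/t}\le600\Lambda^2\sqrt{HK/t}$. Summing over $t$ gives the regret bound. ∎

### B.2. Proof for Theorem 3.3

The *deficit* of a pair at level $\theta$ is $(\theta-L_e)^+$. Call a lottery $q$ *$(\theta,\alpha)$-certified* if both conditions hold:

- every player's average deficit under $q$ is at most $\alpha$;
- every pair in the support of $q$ has deficit at most $s\alpha$.

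Lower indices never decrease, so a certificate stays valid.

**Lemma B.4.** *Given $q\in\mathcal P$ and the current indices, one can draw $s$ matchings with the following properties. Each pair $e$ appears $\lfloor sq_e\rfloor$ or $\lceil sq_e\rceil$ times, with expectation $sq_e$. If $q$ is $(\theta,\alpha)$-certified and $L\le\mu$, then every player's total mean reward is at least $s(\theta-2\alpha)$.*

The next lemma uses the division of arms introduced by Wang et al. (2025).

**Lemma B.5.** *The set $Q(\theta)$ is nonempty exactly when $A(\theta)$ is. Every run of Algorithm 3 is covered.*

*Proof.* If $A(\theta)$ is empty, so is $Q(\theta)$. Now let $A_1\supseteq\dots\supseteq A_{J'}\ne\emptyset$ be successive active sets. Choose a matching $m^\circ\subseteq A_{J'}$. Call a pair *inner* if its arm is used by $m^\circ$, and *outer* otherwise. There are $N^2$ inner pairs.

For an inner pair $e\in A_1$, choose a matching $m^e\ni e$ inside the last set $A_j$ that contains $e$. For the other inner pairs, put $m^e=m^\circ$. For each $j$, define two lotteries:

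- $p'$ picks an inner pair $e$ uniformly. It plays $m^e$ if $e\in A_j$, and $m^\circ$ otherwise.
- $p''$ puts mass $1/K$ on each outer pair in $A_j$, and the rest of each row on $m^\circ$.

The rows of $p''$ sum to $1$ and its columns sum to at most $1$, so $p''\in\mathcal P$. Both lotteries are supported on $A_j$. Their average gives mass at least $1/(2N^2)$ to each active inner pair and at least $1/(2K)$ to each active outer pair. It therefore lies in $Q_j$. It also lies below the matrix

$$x^\circ=m^\circ+\frac1{2N^2}\sum_{e\text{ inner}}m^e+\frac1{2K}\mathbf 1_{N\times K},$$

whose row sums equal $2$. The case $J'=1$ proves nonemptiness. ∎

We record three facts about a run at level $\theta$ in phase $r$.

**(i)** If the run fails, then $\gamma^*<\theta$. Otherwise an optimal matching would be active.

**(ii)** A pair in the support of $p_j$ has $U_{j,e}\ge\theta$. From then on, its deficit at any level up to $\theta$ is at most $w_{j,e}$. By Lemma B.3, the run's proposals, each weighted by $1/n$, contribute at most $\epsilon_r/4$ to any player's average deficit at such a level.

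**(iii)** Suppose the run succeeds. A pair that is active at its last step was active at every step. Its exposure is therefore at least

$$\sum_{j=1}^n\frac{sj}{2n(N^2+K)}\ge\frac{sn}{4(N^2+K)} .$$

By Lemma B.1 and the definition of $G_s$, its width is afterwards at most $s\epsilon_r/4$. Active sets shrink, so this bound applies to every pair in any later proposal made at a level at least $\theta$.

**Invariant.** Let $a_r$ be the value of $a$ at the start of phase $r$. It is nondecreasing in $r$. We claim that $\gamma^*\le a_r+\epsilon_r$, and that every window drawn from $q^+$ gives each player at least $sa_r$. Both statements hold for $r=0$.

If Line 3 fails, (i) gives $\gamma^*<a_r+\epsilon_{r+1}$, and $a$ and $q^+$ are unchanged.

If Line 3 succeeds, apply (ii) to it and (iii) to Line 2. Its output is $(a_r+3\epsilon_r/4,\ \epsilon_r/4)$-certified. By Lemma B.4, its windows give each player at least $s(a_r+\epsilon_r/4)=sa_{r+1}$. Also $a_{r+1}+\epsilon_{r+1}=a_r+\epsilon_r$. This proves the claim.

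If Line 2 ever fails, then $\gamma^*<a_r$ by (i), and all remaining windows have zero regret.

**Regret within a phase.** Let $r\ge2$. A lottery played during a run of phase $r$ is a mixture of proposals from that run and from Line 2 of phase $r-1$ or $r$. All these proposals were made at levels at least $a_{r-1}$, after Line 2 of phase $r-2$ had succeeded.

Consider deficits at level $a_{r-1}$. By (ii), the average deficits are at most $(\epsilon_{r-1}+\epsilon_r)/4$. By (ii) and (iii), the individual deficits are at most $s\epsilon_{r-2}/4$. The lottery is thus $(a_{r-1},\ \epsilon_{r-2}/2)$-certified. By Lemma B.4 and the invariant, the window has regret at most

$$s(\epsilon_{r-1}+\epsilon_{r-2})\le4s\epsilon_r .$$

For $r\le1$ the bound $4s\epsilon_r$ is trivial.

Each run of phase $r$ lasts at most $2G_s/\epsilon_r^2$ rounds, and there are at most two. If window $f$ belongs to one of them, then $sf\le10G_s/\epsilon_r^2$. The total regret is at most

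$$\sum_{f\le T/s}4s\sqrt{\frac{10G_s}{sf}}\le8\sqrt{10G_sT}\le26\sqrt{G_sT}.\qquad∎$$

## C. Proof for Section 4

In every instance below, all means are at most $1/2$ and some matching has all means equal to $1/2$. Hence $W^*=\gamma^*=1/2$, and the shortfalls $\ell_{i,t}=1/2-\mu_i(t)$ are nonnegative. We bound the regret averaged over a random instance. A *play* of a pair means a play without collision.

### C.1. Proof for Theorem 4.1(a)

Let $y$ be a supergradient of $W$ at $\frac12\mathbf 1$. Monotonicity gives $y\ge0$, and normalization gives $\sum_iy_i=1$. Thus $W(v)\le\langle y,v\rangle$ for all $v$, and

$$R(T)\ge\sum_iy_i\,\mathbb E\sum_t\ell_{i,t}.$$

Let $I$ be the $\lceil N/2\rceil$ players with the largest $y_i$. Draw a uniform injection $\sigma:I\to[K]$. Put $K'=K-|I|+1\ge\max\{2,K/2\}$ and $\delta=\frac12\sqrt{K'/T}\le\frac12$. Player $i\in I$ has mean $1/2$ on $\sigma(i)$ and $1/2-\delta$ elsewhere. The other players have mean $1/2$ everywhere.

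Fix $i\in I$ and condition on the other values of $\sigma$. Then $\sigma(i)$ is uniform on $K'$ arms. Let $n_k$ count the plays of $(i,k)$. Write $\mathbb E_k$ for the instance with $\sigma(i)=k$, and $\mathbb E_0$ for the instance in which row $i$ is constant at $1/2-\delta$. The chain rule for relative entropy and Pinsker's inequality give

$$\mathbb E_kn_k\le\mathbb E_0n_k+\frac{T\delta}2\sqrt{\mathbb E_0n_k}.$$

The average over the $K'$ arms is at most $T/K'+T/4\le3T/4$. Therefore

$$\mathbb E\sum_t\ell_{i,t}\ge\delta T/4\ge\sqrt{KT}/12 .$$

Since $\sum_{i\in I}y_i\ge1/2$, part (a) follows. ∎

### C.2. Proof for Theorem 4.1(b) and (c)

We have $R_s(T)\ge\mathbb E\sum_t\ell_{i,t}$ for every $i$. The preceding instance therefore gives $R_s(T)\ge\sqrt{KT}/12$. This proves the $\sqrt K$ term of (b), and all of (b) when $N<16$. From now on we use the layered instances of Section 4.

Let $\tau$ be the round of the $\lceil T/d\rceil$-th illegal round, or $T$ if there is none. By Claim 1, the links of any one layer are played at most $T+d\lceil T/d\rceil\le3T$ times up to $\tau$.

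Let $\mathbb P$ be the joint law of the hidden path and the history up to $\tau$. Define a reference law $\mathbb P_0$ by changing the rewards:

- In (b), the link $e_2$ is always bad.
- In (c), the link $e_j$ is bad during batches $1,\dots,j-1$ and good afterwards.

For $2\le j\le D$, let $C_j$ count the plays of $e_j$ up to $\tau$ in the rounds where the reference makes it bad. In both cases $C_D$ counts all plays of $e_D$ up to $\tau$.

Under $\mathbb P_0$, the actions in the rounds relevant to $C_j$ are independent of $e_j$. In (b), no reward depends on $e_2$. In (c), the actions and lengths of batches $1,\dots,j-1$ depend only on the policy's coins and on rewards from batches $1,\dots,j-2$. Those rewards depend on the path only through $v_1,\dots,v_{j-2}$. Stopping at $\tau$ depends only on the actions.

Since $e_j$ is uniform on $d^2$ links, it follows that $\mathbb E_0C_j\le3T/d^2$. The chain rule gives

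$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P)=\frac{\Delta^2}2\sum_{j=2}^D\mathbb E_0C_j\le\frac3{32}.$$

By Pinsker's inequality, the total variation distance is below $1/4$. By Markov's inequality, $\mathbb P_0(C_D>T/4)\le12/d^2<1/4$. Hence $\mathbb P(C_D\le T/4)\ge1/2$. On the true instance, one of the following events therefore has probability at least $1/4$:

- **(E1)** At least $T/d$ rounds are illegal.
- **(E2)** The link $e_D$ is not played in at least $3T/4$ rounds.

In an illegal round, some player has shortfall $1/2$.

**Part (b).** By Claim 1, a legal round without $e_2$ contains a bad link. So every round without $e_2$ has a shortfall of at least $\Delta$. Shortfalls are nonnegative, which gives $R_s(T)\ge\frac1s\mathbb E\sum_t\max_i\ell_{i,t}$. Using $7N/16\le d\le N/2$ and $T\ge N^4$,

$$R_s(T)\ge\frac1{4s}\min\Big\{\frac T{2d},\ \frac{3\Delta T}4\Big\}\ge\frac{N\sqrt T}{100\,s}.$$

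**Part (c).** In a round without $e_D$, let $j$ be the least index for which $e_j$ is not played. The only pairs of mean $1/2$ available to player $v_{j-1}$ are $e_j$ and, if $j\ge2$, her own arm. That arm is held by $v_{j-2}$. Her shortfall is therefore at least $\Delta$.

On each fixed instance, $R(T)\ge\mathbb E\sum_t\ell_{i,t}$ for every $i$. Average this inequality over all $N$ players in case (E1), and over $v_0,\dots,v_{D-1}$ in case (E2). Using $7N/(8D)\le d\le N/2$ and $T\ge N^6$,

$$R(T)\ge\frac14\min\Big\{\frac T{2dN},\ \frac{3\Delta T}{4D}\Big\}\ge\frac{N\sqrt T}{25\,D^{5/2}}.\qquad∎$$

## D. Proof for Technical Lemmas

### D.1. Proof for Lemma B.1

The mean of the first $\nu$ samples of $e$ differs from $\mu_e$ by more than $\sqrt{2\Lambda/\nu}$ with probability at most $2\exp(-\Lambda)$. Clipping does not increase the error. Rounding adds at most $1/(2T)\le(2-\sqrt2)\sqrt{\Lambda/\nu}$. So all intervals are valid, except with probability at most $2NKT\exp(-\Lambda)$.

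Given the past, the number $Z_e$ of samples of $e$ in a step is a nonnegative integer constant plus a Bernoulli variable. Its mean is $sq_e$. Thus $\mathbb E\exp(-Z_e)\le\exp(-sq_e/2)$, and $\exp(M_e/2-N_e)$ is a nonnegative supermartingale. By Ville's inequality, $N_e\ge M_e/2-\Lambda$ holds at all steps, except with probability at most $\exp(-\Lambda)$.

The total failure probability is at most $3NKT\exp(-\Lambda)=1/T$.

If $M_e<4\Lambda$, the claimed width bound follows from $w_e\le1$. Otherwise $N_e\ge M_e/4$. The last update then used $\nu\ge M_e/8$ samples, so $w_e\le4\sqrt{8\Lambda/M_e}\le12\sqrt{\Lambda/M_e}$. ∎

### D.2. Proof for Lemma B.4

A family of sets is *laminar* if any two members are nested or disjoint. We use the following result of Budish et al. (2013, Theorem 1). Suppose a family $\mathcal F$ of sets of matrix entries is the union of two laminar families. Then every real matrix $X$ is the expectation of a random integer matrix $Z$ whose sum over each $F\in\mathcal F$ is the floor or ceiling of the sum of $X$ over $F$.

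Order each row by increasing $L_{ik}$. Apply the result to $X=sq$. The first family consists of the singletons and the row prefixes, and the second consists of the columns.

The rows of $Z$ sum to $s$, and its columns sum to at most $s$. By Kőnig's theorem, a bipartite multigraph of maximum degree $s$ splits into $s$ matchings. Every player has degree exactly $s$, so each of these matchings covers all players.

Fix a player, and let $\delta_k=(\theta-L_{ik})^+$. For $\xi\ge0$, the set $\{k:\delta_k>\xi\}$ is a row prefix. Its $Z$-sum is at most its $sq$-sum plus $1$. For $\xi\ge s\alpha$, both sums are zero. Integrating over $\xi$ gives

$$\sum_kZ_{ik}\delta_k\le s\sum_kq_{ik}\delta_k+s\alpha\le2s\alpha .$$

The claim follows from $\mu_{ik}\ge\theta-\delta_k$. ∎

## E. Details of Communication

We prove Corollary 3.2 for $N\ge2$, since $N=1$ is Theorem 3.1. Players signal through collisions, as in Boursier & Perchet (2019), using the dissemination pattern of Hensgen et al. (1988).

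**Computing an OR.** Consider a block of $c=\lceil\log_2N\rceil$ rounds with a commonly known schedule of matchings. Players with input $1$ start the block *alert*. In round $j=0,\dots,c-1$, an alert player $i$ selects the scheduled arm of player $i+2^j \pmod N$. Every other player follows the schedule and becomes alert upon a collision.

If player $i$ starts alert, then players $i,\dots,i+2^{j+1}-1 \pmod N$ are alert after round $j$. If nobody starts alert, the schedule is undisturbed. In both cases all players learn the OR of the inputs.

**Simulation.** Every player runs Algorithm 2 with the last agreed indices, the shared coins and a common tie-breaking rule. Rewards affect the algorithm only through index updates. A player whose sample triggers an update stores the record (round, player, arm, rounded mean) and starts the next block alert.

When a block returns $1$, the players pause and use the matching $i\mapsto i$ as their schedule. They find the lexicographically smallest stored record bit by bit, with one OR per bit. Let $t_0$ be its round. They announce the other records of round $t_0$ in the same way, using one further OR after each record to test whether any remain.

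The players then apply these updates and discard all samples and records obtained after $t_0$. They resume from the algorithm's state after round $t_0$, with fresh coins. Each pause discards fewer than $2c$ simulated rounds.

**Regret.** A simulated round is retained exactly when no unannounced update exists at its start. This is determined by the past. The retained rounds are therefore distributed as an execution of Algorithm 2, with the same conditional lotteries, and Theorem 3.1 bounds their loss.

At most $NK(1+\log_2T)$ updates are applied. Each record has $O(\Lambda)$ bits, and each completed pause applies at least one update. Hence $O(NK\Lambda^3)$ rounds are discarded or spent communicating. Each has loss at most $1$, which proves the corollary. ∎
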